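\documentclass{amsart}

\usepackage{times,url}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\U}[1]{\mathbin{\mathtt U_{#1}}}
\newcommand{\F}[1]{\mathtt F_{#1}}
\newcommand{\G}[1]{\mathtt G_{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ov}{\overline}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\cf}{cf}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\All}{All}
\DeclareMathOperator{\Lim}{Lim}

\title[Axiomatization of linear time logic over $\omega^\delta$]{Axiomatization of Propositional Linear Time Logics whose Time Flow is a Power of $\omega$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an ordinal $\delta\geqslant 1$ we consider the propositional temporal logic with time flow $\omega^\delta$, a jump $[\omega^\gamma]$ for each $\gamma<\delta$, and an until operator of range $\omega^\e$ for each $1\leqslant\e\leqslant\delta$. We give twelve axiom schemata and four inference rules, the same for all $\delta$. The finitary part of this system derives all valid formulas, for every $\delta$. If $\delta$ is countable, one infinitary rule makes it strongly complete. If $\delta$ is uncountable, a second infinitary rule, which expresses uncountable cofinality, makes it strongly complete for countable theories. For uncountable $\delta$ we also show that the second rule cannot be omitted, that the system is incomplete for theories of size $\aleph_1$, and that no sound $\boldsymbol\Sigma^1_2$ calculus whose inferences have countably many premises is complete for countable theories.

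\textbf{Keywords}: Temporal logic, Ordinals, Axiomatization, Strong completeness, Infinitary rules
\end{abstract}

\maketitle

\section{Introduction}

In \cite{MODP}, B. Marinkovi\'c, Z. Ognjanovi\'c, D. Doder and A. Perovi\'c modeled zero-time transitions in a temporal logic over the ordinal $\omega^2$. They presented a system with two infinitary rules, together with a strong completeness theorem, and proposed the extension to $\omega^n$, $n>2$, as further research. Their logic belongs to the family ${\rm LTL}(\omega^\delta)$ of S. Demri and D. Nowak \cite{DN07}.

In this paper we axiomatize the whole family, with no restriction on $\delta$. The powers $\omega^\delta$ are exactly the nonzero ordinals closed under addition, so they are the time flows on which all jumps are everywhere defined. The temporal operators are the following:

\begin{itemize}
\item $[\omega^\gamma]$, for $\gamma<\delta$, moves the evaluation from the instant $t$ to $t+\omega^\gamma$;
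\item $\mathtt U_\e$, for $1\leqslant\e\leqslant\delta$, is an until operator whose witness must lie in $[t,t+\omega^\e)$.
\end{itemize}
For $\delta=2$ these are the operators $[1]$, $[\omega]$, $\mathtt u$ and $\mathtt U$ of \cite{MODP}. Our results are as follows.

\begin{enumerate}
\item For every $\delta$, our system derives all consequences of every countable theory (Theorem \ref{strong}). For countable $\delta$ this is full strong completeness, with a single infinitary rule. In particular, it settles the axiomatization problem for all $\omega^n$.
\item For every $\delta$, all valid formulas are derivable without infinitary rules (Theorem \ref{weak}). For finite $\delta$ this is a finite axiomatization up to substitution.
\item For uncountable $\delta$, the first result fails if the rule for uncountable cofinality is omitted, or if theories of size $\aleph_1$ are allowed (Theorem \ref{sharp}). Moreover, the unsatisfiable theories of every countable fragment can be recognized by a countably branching $\boldsymbol\Sigma^1_2$ calculus if and only if $\delta$ is countable (Theorem \ref{dichotomy}).
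\end{enumerate}
The first result also repairs the case $\delta=2$. We show in Section \ref{prefixes} that the system printed in the arXiv version of \cite{MODP} is not strongly complete.

Two difficulties do not appear over $\omega^n$. At a limit exponent $\e$ there is no largest smaller jump, so the usual induction axiom is unavailable. At an exponent of uncountable cofinality, a Lindenbaum construction of length $\omega$ controls only a bounded part of an interval of length $\omega^\e$. In both cases we use the proof system to find a piece of a model that can be repeated, and then repeat it transfinitely many times.

\subsection{Related work}

Demri and Nowak \cite{DN07} and Demri and Rabinovich \cite{DR10} studied decidability and complexity of temporal logics over ordinals. We do not treat these questions. The runs of Section \ref{runs} are an adaptation of the simple ordinal automata of \cite{DR10}.

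The closest finitary result is Venema's axiomatization of since and until over the class of well-orders \cite{Ven93}, which uses a theorem of Doets \cite{Doe89}. Operators with finite exponents can be expressed by strict since and until, so for finite $\delta$ his result leads to an axiomatization in that richer language. Our system stays within the future language and covers all exponents. Several of its axioms are variants of those of Burgess \cite{Bur82}, Xu \cite{Xu88} and Venema. The successor step of the finitary proof follows the method of Kozen and Parikh \cite{KP81}.

Completeness over $\omega$ by means of an infinitary rule was proved by Sundholm \cite{Sun77}. Blocking a premise during the Lindenbaum construction, as in \cite{MODP}, and closing infinitary rules under modal prefixes are established techniques, see \cite{Gol93,RKV08}. A dependence on cardinality similar to ours is known for provability logic over ordinal spaces, where strong completeness holds for countable languages \cite{AF17} and fails for sufficiently large ones \cite{GSZ26}. We know of no earlier axiomatization of ${\rm LTL}(\omega^\delta)$ in its own language for $\delta>2$, and of no finitary one for $\delta=2$.

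\section{Syntax and semantics}

We work in ZFC and fix an ordinal $\delta\geqslant 1$. The letters $\gamma,\e,\rho,\sigma$ denote ordinals $\leqslant\delta$. Formulas are built from a countably infinite set $Var$ of variables by $\lnot$, $\land$, the unary operators $[\omega^\gamma]$ for $\gamma<\delta$, and the binary operators $\mathtt U_\e$ for $1\leqslant\e\leqslant\delta$. A \emph{theory} is any set of formulas. Besides the usual Boolean abbreviations, including $\top$ and $\bot$, we use:

\begin{itemize}
\item $\phi\U0\psi=_{\rm def}\psi$;
\item $\F\e\phi=_{\rm def}\top\U\e\phi$ and $\G\e\phi=_{\rm def}\lnot\F\e\lnot\phi$;
\item $[0]\phi=_{\rm def}\phi$, and $[\alpha]\phi=_{\rm def}[\omega^{\gamma_1}]\cdots[\omega^{\gamma_k}]\phi$ if $\alpha=\omega^{\gamma_1}+\dots+\omega^{\gamma_k}$ with $\delta>\gamma_1\geqslant\dots\geqslant\gamma_k$.
\end{itemize}

The \emph{exponents} of an ordinal are those in its Cantor normal form. The least exponent of $t>0$ is denoted by $\rk(t)$. Note that $\rk(s+t)=\rk(t)$, and that
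\begin{equation}\label{absorb}
t\leqslant s<t+\omega^\e\ \text{ and }\ \rho\geqslant\e\quad\text{imply}\quad s+\omega^\rho=t+\omega^\rho .
\end{equation}

\begin{definition}
A \emph{model} is a function $\xi:\omega^\delta\times Var\to\{0,1\}$. For $t<\omega^\delta$, the relation $\xi\models_t\phi$ is given by the classical clauses for $\lnot$ and $\land$ and by:
\begin{enumerate}
\item $\xi\models_t p$ iff $\xi(t,p)=1$;
\item $\xi\models_t[\omega^\gamma]\phi$ iff $\xi\models_{t+\omega^\gamma}\phi$;
\item $\xi\models_t\phi\U\e\psi$ iff there is $s\in[t,t+\omega^\e)$, called a \emph{witness}, such that $\xi\models_s\psi$ and $\xi\models_r\phi$ for all $r\in[t,s)$. \hfill$\square$
\end{enumerate}
\end{definition}

A theory $T$ is \emph{satisfiable} if $\xi\models_tT$ for some $\xi$ and $t$. We write $T\models\phi$ if $T\cup\{\lnot\phi\}$ is unsatisfiable, and call $\phi$ \emph{valid} if $\emptyset\models\phi$.

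The operators of \cite{DN07} are definable in this language. Their $\mathtt X^\alpha$ is $[\alpha]$, their $\mathtt U^{\omega^\e}$ is $\mathtt U_\e$, and $\phi\,\mathtt U^{\omega^\gamma+\beta}\psi$ is equivalent to $(\phi\U\gamma\psi)\lor(\G\gamma\phi\land[\omega^\gamma](\phi\,\mathtt U^\beta\psi))$.

The theory $\{\F1\lnot p\}\cup\{[n]p\mid n\in\omega\}$ is unsatisfiable, although its finite subsets are satisfiable. So no sound finitary system is strongly complete.

\section{Complete axiomatization}

\subsection{Axioms and inference rules}

The axioms are the instances of the following schemata, for all indices for which they are formulas:

\begin{enumerate}
\item[A1] classical tautologies;
\item[A2] $[\omega^\gamma][\omega^\e]\phi\leftrightarrow[\omega^\e]\phi$, for $\gamma<\e$;
\item[A3] $\lnot[\omega^\gamma]\phi\leftrightarrow[\omega^\gamma]\lnot\phi$;
\item[A4] $[\omega^\gamma](\phi\to\psi)\to([\omega^\gamma]\phi\to[\omega^\gamma]\psi)$;
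\item[A5] $[\omega^\gamma]\phi\to\G\gamma[\omega^\gamma]\phi$;
\item[A6] $\G\e(\phi\to\phi')\land\G\e(\psi\to\psi')\to((\phi\U\e\psi)\to(\phi'\U\e\psi'))$;
\item[A7] $(\phi\U\e(\psi\lor\theta))\to(\phi\U\e\psi)\lor(\phi\U\e\theta)$;
\item[A8] $(\phi\U\e(\phi\U\e\psi))\to(\phi\U\e\psi)$;
\item[A9] $((\lnot\psi)\U\e\lnot(\phi\U\e\psi))\to\lnot(\phi\U\e\psi)$;
\item[A10] $(\phi\U\e\psi)\to((\lnot\psi\land(\phi\U\e\psi))\U\e\psi)$;
\item[A11] $(\phi\U\e\psi)\leftrightarrow(\phi\U\gamma\psi)\lor(\G\gamma\phi\land[\omega^\gamma](\phi\U\e\psi))$, for $\gamma<\e$;
\item[A12] $\theta\land\G{\gamma+1}(\theta\to[\omega^\gamma]\theta)\land(\phi\U{\gamma+1}\psi)\to\F{\gamma+1}(\theta\land(\phi\U\gamma\psi))$.
\end{enumerate}
Axiom A10 says that there is a least witness, and A12 is induction along the instants $t+\omega^\gamma\cdot n$. The finitary rules are:

\begin{itemize}
\item[R1] from $\phi$ and $\phi\to\psi$ infer $\psi$;
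\item[R2] from $\phi$ infer $[\omega^\gamma]\phi$, and from $\phi$ infer $\G\e\phi$.
\end{itemize}
We write $\vdash_0\phi$ if $\phi$ has a finite derivation from A1--A12 by R1 and R2.

\begin{definition}
Let $\vdash$ be the least relation between theories and formulas such that $T\vdash\phi$ whenever $\phi\in T$ or $\vdash_0\phi$, each set $\{\phi\mid T\vdash\phi\}$ is closed under R1, and the following rules hold for all $\alpha<\omega^\delta$ and $\e\leqslant\delta$:
\begin{itemize}
\item[R3] If $T\vdash\theta\to[\alpha+\beta]\phi$ for all $\beta<\omega^\e$, then $T\vdash\theta\to[\alpha]\G\e\phi$.
\item[R4] Let $\cf(\e)>\omega$ and let $\Sigma$ be a countable set of formulas. If
$$
T\cup\{[\alpha+\beta](\F\e\G\e\phi\to\G\e\phi)\mid\phi\in\Sigma\}\vdash\theta
$$
for all $\beta<\omega^\e$, then $T\vdash\theta$.
\end{itemize}
A theory $T$ is \emph{consistent} if $T\not\vdash\bot$. \hfill$\square$
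\end{definition}

Thus a derivation is a well-founded tree of judgements $T\vdash\phi$. Rule R4 lets us name an instant by which all eventually true members of $\Sigma$ have become permanently true. If $\delta$ is countable, then R4 has no instances and R3 has countably many premises.

\subsection{Basic proof theory}

\begin{theorem}[Soundness]\label{sound}
If $T\vdash\phi$, then $T\models\phi$.
\end{theorem}

\begin{proof}
Axioms A1, A3, A4, A6 and A7 are clearly valid. By \eqref{absorb}, so are A2 and A5, and the range of $\mathtt U_\e$ ends at the same point for all instants in $[t,t+\omega^\e)$. This gives A8, A9 and A11, and also A10 if we take the least witness. If the antecedent of A12 holds at $t$, then $\theta$ holds at every $t_n=t+\omega^\gamma\cdot n$, and a witness for $\phi\U{\gamma+1}\psi$ lies in some $[t_n,t_{n+1})$. Then $\theta\land(\phi\U\gamma\psi)$ holds at $t_n$. Rules R1 and R2 preserve validity, and R1 and R3 preserve consequence.

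For R4, let $\xi\models_tT$. For each $\phi\in\Sigma$ choose $\beta_\phi<\omega^\e$ with $\xi\models_{t+\alpha+\beta_\phi}\G\e\phi$ if there is one, and put $\beta_\phi=0$ otherwise. Since $\cf(\omega^\e)=\cf(\e)>\omega$, we have $\beta=\sup_\phi\beta_\phi<\omega^\e$. All formulas $\F\e\G\e\phi\to\G\e\phi$, $\phi\in\Sigma$, hold at $t+\alpha+\beta$. So the premise with index $\beta$ gives $\xi\models_t\theta$.
\end{proof}

\begin{theorem}[Deduction theorem]
If $T\cup\{\chi\}\vdash\phi$, then $T\vdash\chi\to\phi$.
\end{theorem}

\begin{proof}
Use induction on the derivation, for all $T$ at once. The initial judgements and R1 are handled classically. For R3, apply the rule with $\chi\land\theta$ in place of $\theta$. For R4, apply it with $\chi\to\theta$ in place of $\theta$.
\end{proof}

\begin{lemma}\label{basic}
The following hold for $\vdash_0$.
\begin{enumerate}
\item $\mathtt U_\e$ preserves provable implications in both arguments, and distributes over finite disjunctions, including $\bot$, in the right argument.
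\item The formulas $\psi\to(\phi\U\e\psi)$, $(\phi\U\e\psi)\to\phi\lor\psi$ and $\G\e\phi\land\F\e\psi\to(\phi\U\e\psi)$ are provable.
\item $\G\e$ is a normal S4 necessity operator with dual $\F\e$.
\item For $\gamma<\e$, the formulas $(\phi\U\gamma\psi)\to(\phi\U\e\psi)$ and $\G\e\phi\leftrightarrow\G\gamma\phi\land[\omega^\gamma]\G\e\phi$ are provable.
\item $[\alpha]$ is normal and commutes with the Boolean connectives, and $[\alpha][\beta]\phi\leftrightarrow[\alpha+\beta]\phi$ is provable.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\e=0$ is trivial. Item (1) follows from A6, A7 and R2; for $\bot$ use $\vdash_0\G\e\top$. Item (2) follows from A11 with $\gamma=0$ and from A6. By (1), $\F\e$ is a normal possibility operator, by (2) we have $\phi\to\F\e\phi$, and by A8 we have $\F\e\F\e\phi\to\F\e\phi$. This is (3). Item (4) follows from A11, A3 and $\vdash_0\G\gamma\top$. Item (5) follows from A2--A4 and R2, since the normal form of $\alpha+\beta$ is obtained by repeated use of $\omega^\gamma+\omega^\e=\omega^\e$ for $\gamma<\e$.
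\end{proof}

A theory is \emph{$0$-consistent} if no finite conjunction of its members is refutable in $\vdash_0$. Consistent theories are $0$-consistent. Maximal $0$-consistent theories will be called \emph{maximal theories} and denoted by $x,y,z$. They need not be closed under R3 or R4. Put
$$
x+\alpha=\{\phi\mid[\alpha]\phi\in x\},\qquad x\leqslant_\e y\ \text{ iff }\ \{\phi\mid\G\e\phi\in x\}\subseteq y .
$$
By Lemma \ref{basic}(5), $x+\alpha$ is a maximal theory and $(x+\alpha)+\beta=x+(\alpha+\beta)$. To avoid case distinctions, we let $x+\omega^\delta$ be one fixed maximal theory, the same for all $x$.

\begin{lemma}\label{canonical}
\begin{enumerate}
\item $\leqslant_\e$ is reflexive and transitive, and $\F\e\phi\in x$ iff $\phi\in y$ for some $y\geqslant_\e x$.
\item If $\beta<\omega^\e$, then $x\leqslant_\e x+\beta$.
\item If $x\leqslant_\e y$ and $\rho\geqslant\e$, then $x+\omega^\rho=y+\omega^\rho$.
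\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) is the standard property of the canonical relation of S4. By Lemma \ref{basic}(3,4), $x\leqslant_\e x+\omega^\gamma$ for $\gamma<\e$, so (2) follows by transitivity. In (3) we may assume $\rho<\delta$. If $[\omega^\rho]\phi\in x$, then $\G\e[\omega^\rho]\phi\in x$ by A5 and Lemma \ref{basic}(4), so $[\omega^\rho]\phi\in y$. Hence $x+\omega^\rho\subseteq y+\omega^\rho$, and both sets are maximal.
\end{proof}

\subsection{Runs and loops}\label{runs}

A set $\Sigma$ is \emph{closed} if $\Sigma=\Sigma_0\cup\{\lnot\phi\mid\phi\in\Sigma_0\}$ for a nonempty set $\Sigma_0$ closed under subformulas. Fix a closed set $\Sigma$. An \emph{exponent of $\Sigma$} is any $\gamma$ such that $[\omega^\gamma]$ or the primitive operator $\mathtt U_\gamma$ occurs in $\Sigma$. A \emph{type} is a set of the form $\ov x=x\cap\Sigma$. Below, $\pm\phi$ means $\phi$ or $\lnot\phi$, with the same choice throughout a clause.

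\begin{definition}
A set $Y\subseteq\Sigma$ is \emph{$\rho$-linked} to a type $b$ if the following hold for all formulas $[\omega^\gamma]\phi\in\Sigma$ and all formulas $\chi=\phi\U\gamma\psi\in\Sigma$ (the latter with $\gamma\geqslant1$):
\begin{enumerate}
\item[L1] if $\gamma=\rho$ and $\pm[\omega^\gamma]\phi\in Y$, then $\pm\phi\in b$;
\item[L2] if $\gamma>\rho$ and $\pm[\omega^\gamma]\phi\in Y$, then $\pm[\omega^\gamma]\phi\in b$;
\item[L3] if $\gamma=\rho$, then $\{\lnot\psi,\chi\}\not\subseteq Y$;
\item[L4] if $\gamma>\rho$, then $\{\lnot\psi,\chi\}\subseteq Y$ implies $\chi\in b$, and $\{\phi,\lnot\chi\}\subseteq Y$ implies $\lnot\chi\in b$. \hfill$\square$
\end{enumerate}
\end{definition}

Let $g_\e(x)=\{\phi\in\Sigma\mid\G\e\phi\in x\}$. Note that $g_\e(x)\subseteq\ov x$, with equality for $\e=0$.

\begin{lemma}\label{link}
\begin{enumerate}
\item If $Y\subseteq b$ and $\rho$ is not an exponent of $\Sigma$, then $Y$ is $\rho$-linked to $b$.
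\item If $Y_0\subseteq Y_1\subseteq\cdots$ are all $\rho$-linked to $b$, then so is $\bigcup_nY_n$.
\item $g_\e(x)$ is $\e$-linked to $\ov{x+\omega^\e}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (1) and (2) are immediate. In (3), L1 follows from A3, and L2 from A2 and A3. If $\G\e\lnot\psi\in x$, then $\phi\U\e\psi\notin x$. This gives L3, which is the only applicable clause when $\e=\delta$. For $\chi=\phi\U\gamma\psi$ with $\gamma>\e$, A11 reads
$\chi\leftrightarrow(\phi\U\e\psi)\lor(\G\e\phi\land[\omega^\e]\chi)$.
So $\G\e\lnot\psi,\chi\in x$ implies $[\omega^\e]\chi\in x$, while $\G\e\phi,\lnot\chi\in x$ implies $[\omega^\e]\lnot\chi\in x$. This is L4.
\end{proof}

For a transfinite sequence $w$ of types defined at least on $[0,t)$, where $t>0$, let
$$
\Lim(w,t)=\bigcup_{s<t}\ \bigcap_{s\leqslant r<t}w(r).
$$
In particular, $\Lim(w,t+1)=w(t)$.

\begin{definition}
A \emph{run} of length $\lambda\leqslant\omega^\delta$ from $a$ to $b$ is a sequence of types $\langle w(t)\mid t\leqslant\lambda\rangle$ such that $w(0)=a$, $w(\lambda)=b$, and $\Lim(w,t)$ is $\rk(t)$-linked to $w(t)$ for $0<t\leqslant\lambda$. An \emph{open run} of length $\lambda$ is a sequence $\langle w(t)\mid t<\lambda\rangle$ with this linking property for $0<t<\lambda$. In both cases $w$ \emph{visits} the types $w(t)$, $t<\lambda$, and $\All(w)$ is the set of formulas of $\Sigma$ that belong to all of them. A \emph{loop} is a run of positive length from a type to itself. \hfill$\square$
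\end{definition}

Since $\rk(s+t)=\rk(t)$, runs with matching endpoints can be concatenated, whatever their lengths, as long as the total is at most $\omega^\delta$. Likewise, concatenating $\omega$ runs of positive length gives an open run. By Lemma \ref{link}(3), $\langle\ov x,\ov{x+1}\rangle$ is a run of length $1$.

\begin{lemma}[Truth lemma]\label{truth}
Let $w$ be a run of length $\omega^\delta$, and let $\xi(t,p)=1$ iff $p\in w(t)$. Then $\xi\models_t\chi$ iff $\chi\in w(t)$, for all $\chi\in\Sigma$ and $t<\omega^\delta$.
\end{lemma}

\begin{proof}
Use induction on $\chi$. Variables and Boolean connectives are clear. Note that $\rk(s)<\gamma$ for $t<s<t+\omega^\gamma$, and $\rk(t+\omega^\gamma)=\gamma$.

Let $\chi=[\omega^\gamma]\phi$ and $\pm\chi\in w(t)$. By L2 and transfinite induction, $\pm\chi\in w(s)$ for all $s\in[t,t+\omega^\gamma)$. By L1, $\pm\phi\in w(t+\omega^\gamma)$, so $\xi\models_t\pm\chi$.

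Let $\chi=\phi\U\gamma\psi$, and suppose first that $\chi\in w(t)$. Let $s$ be the least point of $[t,t+\omega^\gamma)$ with $\psi\in w(s)$, or $s=t+\omega^\gamma$ if there is none. By L4 and transfinite induction, $\chi\in w(r)$ for all $r\in[t,s)$. So L3 excludes $s=t+\omega^\gamma$. By Lemma \ref{basic}(2), $\phi\in w(r)$ for $r\in[t,s)$, and hence $\xi\models_t\chi$.

Suppose now that $\lnot\chi\in w(t)$, and that $\xi\models_t\chi$ with witness $s$. Then $\phi\in w(r)$ for $r\in[t,s)$, so L4 and transfinite induction give $\lnot\chi\in w(s)$. This contradicts $\psi\in w(s)$ and Lemma \ref{basic}(2).
\end{proof}

\begin{lemma}[Loop lemma]\label{loop}
Let $u$ be a loop of length $\mu<\omega^\e$, and suppose that no exponent $\rho$ of $\Sigma$ satisfies $\mu<\omega^\rho<\omega^\e$. If $\All(u)=g_\e(y)$, then there is a run of length $\omega^\e$ from $u(0)$ to $\ov{y+\omega^\e}$ that visits exactly the types visited by $u$.
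\end{lemma}

\begin{proof}
For $t=\mu\cdot\eta+r<\omega^\e$ with $r<\mu$, put $w(t)=u(r)$. Put $w(\omega^\e)=\ov{y+\omega^\e}$. If $r>0$ or $\eta$ is a successor, the linking condition at $t$ is inherited from $u$.

Let $t=\mu\cdot\eta<\omega^\e$ with $\eta$ a limit ordinal. Then $\Lim(w,t)=\All(u)\subseteq u(0)=w(t)$. Write $t=s+\omega^\rho$, where $\rho=\rk(t)$. Since $s\leqslant\mu\cdot\eta'$ for some $\eta'<\eta$, we have $s+\mu<t$. Hence $\mu<\omega^\rho\leqslant t<\omega^\e$, so $\rho$ is not an exponent of $\Sigma$ and Lemma \ref{link}(1) applies.

Finally, $\omega^\e$ is closed under addition, so each of its nonempty final segments contains a whole copy of $u$. Thus $\Lim(w,\omega^\e)=\All(u)=g_\e(y)$, and Lemma \ref{link}(3) applies.
\end{proof}

\subsection{Lindenbaum's theorem}

The language may be uncountable, so we cannot attend to all instances of R3 and R4 in $\omega$ steps. We choose a countable set of exponents during the construction and attend only to these. For $D\subseteq\delta+1$, let $W(D)$ be the set of ordinals below $\omega^\delta$ all of whose exponents are in $D$. It contains $0$ and is closed under addition. It is countable if $D$ is.

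\begin{theorem}[Lindenbaum's theorem]\label{lindenbaum}
Let $\Sigma$ be a countable closed set and let $T\subseteq\Sigma$ be consistent. There are a maximal theory $x\supseteq T$ and a countable set $D\subseteq\delta+1$, containing $0$, $\delta$ and all exponents of $\Sigma$, such that for all $\e\in D$ and $\alpha\in W(D)$:
\begin{enumerate}
\item if $\e>0$ is a successor or has cofinality $\omega$, then $\e=\sup\{\gamma+1\mid\gamma\in D\cap\e\}$;
\item if $\phi\in\Sigma$ and $\G\e\phi\notin x+\alpha$, then $\phi\notin x+\alpha+\beta$ for some $\beta\in W(D)\cap\omega^\e$;
\item if $\cf(\e)>\omega$, then there is $\beta\in W(D)\cap\omega^\e$ such that $x+\alpha+\beta$ contains $\F\e\G\e\phi\to\G\e\phi$ for all $\phi\in\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build increasing sequences of consistent theories $T_n$ and countable sets $D_n$. Let $T_0=T$, and let $D_0$ consist of $0$, $\delta$ and the exponents of $\Sigma$. Each $D_n$ gives countably many tasks of the following three kinds, with $\e\in D_n$, $\alpha\in W(D_n)$ and $\phi\in\Sigma$. Using a pairing function, we perform one task at each step so that every task arising from any $D_n$ is eventually performed.

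\begin{enumerate}
\item Given $\e>0$ that is a successor or has cofinality $\omega$, add to the current set of exponents the predecessor of $\e$ or a countable cofinal subset of $\e$, respectively.

\item Given $\e,\alpha,\phi$ at step $m$, suppose first that $T_m\cup\{\lnot[\alpha+\beta]\phi\}$ is consistent for some $\beta<\omega^\e$. Let this theory be $T_{m+1}$, and add the exponents of $\beta$ to $D_m$. If there is no such $\beta$, the deduction theorem and R3 give $T_m\vdash[\alpha]\G\e\phi$. Then $T_{m+1}=T_m\cup\{[\alpha]\G\e\phi\}$ is consistent by the deduction theorem and R1.

\item Given $\e,\alpha$ with $\cf(\e)>\omega$ at step $m$, rule R4 with $\theta=\bot$ shows that
$$
T_m\cup\{[\alpha+\beta](\F\e\G\e\phi\to\G\e\phi)\mid\phi\in\Sigma\}
$$
is consistent for some $\beta<\omega^\e$. Let this theory be $T_{m+1}$, and add the exponents of $\beta$ to $D_m$.
\end{enumerate}
Every finite subset of $\bigcup_nT_n$ lies in some $T_n$, so the union is $0$-consistent. Let $x$ be a maximal theory extending it, and let $D=\bigcup_nD_n$. Since $W(D)=\bigcup_nW(D_n)$, conditions (1)--(3) hold.
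\end{proof}

\subsection{Completeness theorem}

Let $\Sigma$, $x$ and $D$ be as in Theorem \ref{lindenbaum}, and write $W=W(D)$. Put
$$
I(s,t)=\{\phi\in\Sigma\mid\phi\in x+r\text{ for all }r\in W\cap[s,t)\}.
$$
Lemma \ref{canonical}(2) and Theorem \ref{lindenbaum}(2) give
\begin{equation}\label{saturated}
g_\e(x+\alpha)=I(\alpha,\alpha+\omega^\e)\qquad(\alpha\in W,\ \e\in D).
\end{equation}
The next lemma turns this information about countably many instants into runs of full length.

\begin{lemma}\label{realization}
For all $\e\in D$ and $\alpha\in W$ there is a run $w$ of length $\omega^\e$ from $\ov{x+\alpha}$ to $\ov{x+\alpha+\omega^\e}$ with $\All(w)=I(\alpha,\alpha+\omega^\e)$.
\end{lemma}

\begin{proof}
Use induction on $\e\in D$. For $\e=0$ take $\langle\ov{x+\alpha},\ov{x+\alpha+1}\rangle$. Let $\e>0$ and
$$
\sigma=\sup\{\gamma+1\mid\gamma\in D\cap\e\}.
$$
Then $\sigma\leqslant\e$ and $D\cap[\sigma,\e)=\emptyset$. Choose $\gamma_0\leqslant\gamma_1\leqslant\cdots$ in $D\cap\e$ such that each element of $D\cap\e$ is at most some $\gamma_n$. Then $\sum_n\omega^{\gamma_n}=\omega^\sigma$.

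For any $\alpha\in W$, put $\alpha_0=\alpha$ and $\alpha_{n+1}=\alpha_n+\omega^{\gamma_n}$. Concatenate the runs given by the induction hypothesis for $\gamma_n$ and $\alpha_n$. The result is an open run $v_\alpha$ of length $\omega^\sigma$ that starts with $\ov{x+\alpha}$. If $\beta<\omega^\e$ and $\alpha+\beta\in W$, then the exponents of $\beta$ are in $D\cap\e$, so $\beta<\omega^\sigma$. Hence the intervals $[\alpha_n,\alpha_{n+1})$ cover $W\cap[\alpha,\alpha+\omega^\e)$. By \eqref{absorb} and \eqref{saturated},
\begin{equation}\label{open}
\All(v_\alpha)=g_\e(x+\alpha),\qquad\Lim(v_\alpha,\omega^\sigma)=\bigcup_{n\in\omega}g_\e(x+\alpha_n),
\end{equation}
and the union is increasing. There are two cases.

\emph{Case $\sigma=\e$.} Since $\alpha_n+\omega^\e=\alpha+\omega^\e$, Lemma \ref{link}(2,3) shows that $\Lim(v_\alpha,\omega^\e)$ is $\e$-linked to $\ov{x+\alpha+\omega^\e}$. Appending this type to $v_\alpha$ gives the required run.

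\emph{Case $\sigma<\e$.} By Theorem \ref{lindenbaum}(1), $\cf(\e)>\omega$. Take $\beta$ from Theorem \ref{lindenbaum}(3) and put $\alpha'=\alpha+\beta$. Let $\phi\in\Lim(v_{\alpha'},\omega^\sigma)$. By \eqref{open} and Lemma \ref{canonical}, $\F\e\G\e\phi\in x+\alpha'$. By the choice of $\beta$, $\G\e\phi\in x+\alpha'$, and so $\phi\in x+\alpha'$. Thus
$$
\Lim(v_{\alpha'},\omega^\sigma)\subseteq\ov{x+\alpha'}.
$$
No ordinal in $[\sigma,\e)$ is an exponent of $\Sigma$. By Lemma \ref{link}(1), appending $\ov{x+\alpha'}$ to $v_{\alpha'}$ gives a loop of length $\omega^\sigma$. By \eqref{open}, Lemma \ref{loop} applies to this loop with $y=x+\alpha'$. It yields a run $w'$ of length $\omega^\e$ from $\ov{x+\alpha'}$ to $\ov{x+\alpha+\omega^\e}$ with $\All(w')=I(\alpha',\alpha+\omega^\e)$.

The exponents of $\beta$ are in $D\cap\e$. So finitely many applications of the induction hypothesis give a run $v$ of length $\beta$ from $\ov{x+\alpha}$ to $\ov{x+\alpha'}$ with $\All(v)=I(\alpha,\alpha')$. Since $\beta+\omega^\e=\omega^\e$, the concatenation of $v$ and $w'$ is as required.
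\end{proof}

\begin{theorem}[Strong completeness for countable theories]\label{strong}
For every ordinal $\delta\geqslant1$, every countable theory $T$ and every formula $\phi$, we have $T\vdash\phi$ iff $T\models\phi$.
\end{theorem}

\begin{proof}
One direction is Theorem \ref{sound}. If $T\not\vdash\phi$, then $T'=T\cup\{\lnot\phi\}$ is consistent by the deduction theorem. Apply Theorem \ref{lindenbaum} to $T'$ and a countable closed set $\Sigma\supseteq T'$. Lemma \ref{realization}, with $\e=\delta$ and $\alpha=0$, gives a run $w$ of length $\omega^\delta$ with $T'\subseteq w(0)$. By Lemma \ref{truth}, $T'$ is satisfiable.
\end{proof}

\begin{corollary}\label{countable}
If $\delta$ is countable, then the system A1--A12, R1--R3 is sound and strongly complete for all theories.
\end{corollary}

\begin{proof}
The language is countable and R4 has no instances.
\end{proof}

\section{Finitary completeness}

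We now show that R3 and R4 are not needed for valid formulas. Fix a finite closed set $\Sigma$. For a type $a$ and a set $C$ of types, let $\hat a=\bigwedge a$ and $\hat C=\bigvee_{c\in C}\hat c$. Then $\hat a\in x$ iff $\ov x=a$, and $\hat C\in x$ iff $\ov x\in C$. Recall that $\vdash_0\phi$ iff $\phi$ belongs to all maximal theories.

A \emph{$C$-run} is a run that visits only types from $C$; its last type is unrestricted. We prove the following two statements by simultaneous induction on $\e\leqslant\delta$.

\begin{itemize}
\item[$P(\e)$:] For all $x$ and $C$, if $\G\e\hat C\in x$, then there is a $C$-run of length $\omega^\e$ from $\ov x$ to $\ov{x+\omega^\e}$.
\item[$Q(\e)$:] For all $x$, $C$ and $b$, if $\hat C\U\e\hat b\in x$, then there is a $C$-run of length less than $\omega^\e$ from $\ov x$ to $b$.
\end{itemize}

The runs $\langle\ov x,\ov{x+1}\rangle$ and $\langle\ov x\rangle$ prove $P(0)$ and $Q(0)$. In the next four lemmas, $\e>0$, and $P(\gamma)$ and $Q(\gamma)$ are assumed for all $\gamma<\e$. We write $a\reach_Cb$ if there is a $C$-run of length less than $\omega^\e$ from $a$ to $b$. This relation is reflexive and transitive.

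\begin{lemma}\label{step}
Suppose that $\gamma<\e$, $\hat C\U\e\hat b\in y$, and $\ov y\reach_Cb$ fails. Then $\hat C\U\gamma\hat b\notin y$, $\hat C\U\e\hat b\in y+\omega^\gamma$, and there is a $C$-run of length $\omega^\gamma$ from $\ov y$ to $\ov{y+\omega^\gamma}$.
\end{lemma}

\begin{proof}
The first claim follows from $Q(\gamma)$. By A11, $y$ then contains $\G\gamma\hat C$ and $[\omega^\gamma](\hat C\U\e\hat b)$. Apply $P(\gamma)$.
\end{proof}

\begin{lemma}[Successor exponents]\label{successor}
If $\e=\gamma+1$, then $Q(\e)$ holds.
\end{lemma}

\begin{proof}
Let $\hat C\U\e\hat b\in x$ and $R=\{c\mid\ov x\reach_Cc\}$, and suppose that $b\notin R$. Put $\theta=\hat R\land(\hat C\U\e\hat b)$, so that $\theta\in x$. Lemma \ref{step} applies to every $y$ containing $\theta$, and gives $\theta\in y+\omega^\gamma$ and $\hat C\U\gamma\hat b\notin y$. Therefore
$$
\vdash_0\theta\to[\omega^\gamma]\theta\qquad\text{and}\qquad\vdash_0\lnot(\theta\land(\hat C\U\gamma\hat b)).
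$$
By R2 and A12, the first formula yields $\F\e(\theta\land(\hat C\U\gamma\hat b))\in x$. By R2, this contradicts the second.
\end{proof}

At a limit exponent, A10 and an induction on the size of $C$ take the place of A12.

\begin{lemma}[Limit exponents]\label{limit}
If $\e$ is a limit ordinal, then $Q(\e)$ holds.
\end{lemma}

\begin{proof}
Call $\langle a,C,b\rangle$ \emph{bad} if $\hat a\land(\hat C\U\e\hat b)$ is $0$-consistent and $a\reach_Cb$ fails. Suppose that there is a bad triple, and take one, $\langle a,C,b\rangle$, with $|C|$ least. Since $a\neq b$, Lemma \ref{basic}(2) gives $a\in C$.

\emph{Step 1. If $\langle a',C,b\rangle$ is bad, then $a'\reach_Cc$ for all $c\in C$.}
Let $R=\{c\mid a'\reach_Cc\}$, and let $y$ contain $\hat a'$ and $\hat C\U\e\hat b$. As $b\notin R$, $y$ contains $\hat C\U\e\lnot\hat R$. By A10 and Lemma \ref{basic}(1,2), it contains $(\hat C\land\hat R)\U\e\lnot\hat R$. By distributivity, it contains $(\hat C\land\hat R)\U\e\hat b'$ for some type $b'\notin R$. So $\langle a',C\cap R,b'\rangle$ is bad, and minimality gives $C\subseteq R$.

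\emph{Step 2. For all $c,c'\in C$ we have $c\reach_Cc'$.}
Let $B$ be the set of $c\in C$ for which $\hat c\land(\hat C\U\e\hat b)$ is $0$-consistent. By Lemma \ref{basic}(2), $\vdash_0\lnot\hat b\land(\hat C\U\e\hat b)\to\hat B$. By A10, $\vdash_0(\hat C\U\e\hat b)\to(\hat B\U\e\hat b)$. So $\langle a,B,b\rangle$ is bad, and $B=C$. Now let $c\in C$. By Step 1, $a\reach_Cc$, so $c\reach_Cb$ fails. Thus $\langle c,C,b\rangle$ is bad, and Step 1 applies to it.

\emph{Step 3. A long loop.}
Choose $\gamma<\e$ such that no exponent of $\Sigma$ lies strictly between $\gamma$ and $\e$. Let $y$ contain $\hat a$ and $\hat C\U\e\hat b$. Lemma \ref{step} gives a $C$-run of length $\omega^\gamma$ from $a$ to $d=\ov{y+\omega^\gamma}$. So $d\neq b$, and since $\hat C\U\e\hat b\in y+\omega^\gamma$, we get $d\in C$. Using Step 2, go from $a$ through all members of $C$ back to $a$, then follow this run to $d$, and then return to $a$. This loop visits exactly the types in $C$, and its length $\mu$ satisfies $\omega^\gamma\leqslant\mu<\omega^\e$.

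Repeating it $\omega$ times gives an open run $w$ of length $\mu\cdot\omega=\omega^\rho$, where $\rho$ is the successor of the largest exponent of $\mu$. Since $\e$ is a limit, $\gamma<\rho<\e$. Moreover, $Y=\Lim(w,\omega^\rho)=\bigcap C\subseteq a\subseteq y$.

\emph{Step 4. $Y$ is $\rho$-linked to $b$.}
Clauses L1 and L3 are vacuous, and L2 and L4 concern only exponents $\sigma\geqslant\e$. Since $\F\e\hat b\in y$, there is $z\geqslant_\e y$ with $\ov z=b$. By Lemma \ref{canonical}(3), $y$ and $z$ contain the same formulas $[\omega^\sigma]\phi$, which gives L2.

For L4, let $\chi=\phi\U\sigma\psi\in\Sigma$, and note that $\hat C\U\sigma\hat b\in y$ by Lemma \ref{basic}(4). If $\lnot\psi,\chi\in Y$ and $\lnot\chi\in b$, then $(\lnot\psi)\U\sigma\lnot\chi\in y$ by monotonicity. By A9, this contradicts $\chi\in y$. If $\phi,\lnot\chi\in Y$ and $\chi\in b$, then $\phi\U\sigma\chi\in y$. By A8, this contradicts $\lnot\chi\in y$.

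Hence appending $b$ to $w$ gives a $C$-run of length $\omega^\rho<\omega^\e$ from $a$ to $b$, a contradiction.
\end{proof}

\begin{lemma}\label{block}
$P(\e)$ holds.
\end{lemma}

\begin{proof}
We may use $Q(\e)$, by Lemmas \ref{successor} and \ref{limit}. Let $\G\e\hat C\in x$. Write $V(y)=\{\ov z\mid y\leqslant_\e z\}$, and choose $y\geqslant_\e x$ for which $K=V(y)$ has least size. By transitivity, $K\subseteq C$ and $V(z)=K$ for all $z\geqslant_\e y$. So every such $z$ contains $\G\e\hat K$ and $\F\e\hat c$ for all $c\in K$. By Lemma \ref{basic}(2) and $Q(\e)$, we get $c'\reach_Kc$ for all $c,c'\in K$. In the same way, $\ov x\reach_C\ov y$.

Choose $\gamma<\e$ such that no exponent of $\Sigma$ lies strictly between $\gamma$ and $\e$. Since $\G\gamma\hat K\in y$, $P(\gamma)$ gives a $K$-run of length $\omega^\gamma$ from $\ov y$ to $\ov{y+\omega^\gamma}$. The latter type is in $K$ by Lemma \ref{canonical}(2). As in Step 3 above, we obtain a loop $u$ at $\ov y$ that visits exactly the types in $K$ and has length in $[\omega^\gamma,\omega^\e)$. By Lemma \ref{canonical}(1), $\All(u)=\bigcap K=g_\e(y)$.

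Lemma \ref{loop} now gives a $K$-run of length $\omega^\e$ from $\ov y$ to $\ov{y+\omega^\e}$, which equals $\ov{x+\omega^\e}$ by Lemma \ref{canonical}(3). Prefix it with a $C$-run of length less than $\omega^\e$ from $\ov x$ to $\ov y$.
\end{proof}

\begin{theorem}[Finitary completeness]\label{weak}
For every ordinal $\delta\geqslant1$, a formula $\phi$ is valid over $\omega^\delta$ iff $\vdash_0\phi$.
\end{theorem}

\begin{proof}
Suppose that $\not\vdash_0\phi$. Take a maximal theory $x$ and a finite closed set $\Sigma$, both containing $\lnot\phi$. Let $C$ be the set of all types. Then $\vdash_0\hat C$, so $\G\delta\hat C\in x$. By $P(\delta)$ and Lemma \ref{truth}, $\lnot\phi$ is satisfiable. The converse is Theorem \ref{sound}.
\end{proof}

\section{Limits of strong completeness}

\subsection{The prefix in R3}\label{prefixes}

The two infinitary rules in the arXiv version of \cite{MODP} have the conclusions $\theta\to\lnot(\phi\U1\psi)$ and $\theta\to\lnot(\phi\U2\psi)$, with no prefix $[\alpha]$. The proof of Lemma 3.6 there uses a consequence of the first rule under such a prefix. The following example shows that this step cannot be justified in that system. We make no claim about the journal version.

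Let $\delta=2$. The theory
$$
T=\{[\omega]\F1p\}\cup\{[\omega][n]\lnot p\mid n\in\omega\}
$$
is unsatisfiable. Let $\xi_k$ be the model in which $p$ holds only at $\omega+k$ and all other variables are always false. Fix a nonprincipal ultrafilter $\mathcal U$ on $\omega$, and let
$$
X=\{\phi\mid\{k\mid\xi_k\models_0\phi\}\in\mathcal U\}.
$$
Then $X$ contains $T$ and all valid formulas, is closed under modus ponens, and omits $\bot$.

In $\xi_k$, all instants below $\omega$ satisfy the same formulas, and so do all instants from $\omega\cdot2$ on. Hence, at $0$, the least witness of a true $\mathtt U_1$-formula is $0$, and that of a true $\mathtt U_2$-formula is at most $\omega\cdot2$. The successive premises of the first rule of \cite{MODP} exclude a least witness at $0,1,2,\dots$, and those of the second exclude it in $[0,\omega),[\omega,\omega\cdot2),\dots$. So, at the instant $0$ of every $\xi_k$, the first three premises of either rule imply its conclusion. Therefore $X$ is closed under both rules. Since necessitation is applied only to theorems, $T$ is consistent in that system.

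\subsection{Uncountable time flows}

Let $\kappa$ denote the ordinal $\omega_1$ of the ground universe, so that $\omega^\kappa=\kappa$. We use the theorem of Baumgartner, Harrington and Kleinberg \cite{BHK76}: for every stationary $S\subseteq\omega_1$ there is a forcing that adds a closed unbounded subset of $S$ and adds no new $\omega$-sequences of ordinals.

\begin{theorem}\label{sharp}
Let $\delta$ be uncountable.
\begin{enumerate}
\item There is a countable unsatisfiable theory from which $\bot$ cannot be derived without R4.
\item There is a consistent unsatisfiable theory of size $\aleph_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
A derivation without R4 remains a derivation, for the same ordinal $\delta$, in every forcing extension. An arbitrary derivation remains one if no $\omega$-sequences of ordinals are added, because then the conditions $\cf(\e)>\omega$ are preserved. Theorem \ref{sound} holds in the extension. So it suffices to find unsatisfiable theories that become satisfiable in extensions of the respective kinds.

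(1) Let
$$
T=\{\G\kappa\F\kappa(q\land\F1p)\}\cup\{\F\kappa\G\kappa(q\to[n]\lnot p)\mid n\in\omega\}.
$$
If $\xi\models_tT$, then all the formulas $q\to[n]\lnot p$ hold on a common nonempty final segment of $[t,t+\kappa)$. On that segment $q\land\F1p$ never holds, a contradiction. After collapsing $\kappa$ to be countable, choose an increasing sequence of limit ordinals $\lambda_n$ cofinal in $\kappa$. Let $q$ hold exactly at the instants $\lambda_n$, and $p$ exactly at the instants $\lambda_n+n$. This model satisfies $T$ at $0$.

(2) Let $S\subseteq\kappa$ be stationary with stationary complement, and let
$$
T=\{\G\kappa\F\kappa p\}\cup\{[\alpha]\lnot p\mid\alpha\in\kappa\setminus S\}\cup\{[\alpha](\G\gamma\F\gamma p\to[\omega^\gamma]p)\mid\alpha<\kappa,\ 1\leqslant\gamma<\kappa\}.
$$
The limit ordinals below $\kappa$ are exactly the ordinals $\alpha+\omega^\gamma$ with $\alpha<\kappa$ and $1\leqslant\gamma<\kappa$. So $\xi\models_tT$ iff $\{\alpha<\kappa\mid\xi(t+\alpha,p)=1\}$ is closed, unbounded in $\kappa$ and contained in $S$. No such set exists, but one exists in the extension given by \cite{BHK76}.
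\end{proof}

For uncountable $\delta$, some instances of R3 and R4 have uncountably many premises. We finish by showing that this cannot be avoided in a broad class of calculi.

A \emph{countably branching calculus} is a set of inferences $\langle\langle j_n\mid n<N\rangle,j\rangle$, where $N\leqslant\omega$ and the premises $j_n$ and the conclusion $j$ are judgements coded by elements of $2^\omega$. The calculus is $\boldsymbol\Sigma^1_2$ if this set is. A judgement is derivable if it is the root of a well-founded tree of inferences. Let $\Phi$ be a countable set of formulas. The calculus \emph{recognizes unsatisfiability on $\Phi$} if there is a Borel map $c:2^\Phi\to2^\omega$ such that $T\subseteq\Phi$ is unsatisfiable iff $c(T)$ is derivable. One should think of $c(T)$ as a code for $T\vdash\bot$. The definition allows auxiliary symbols and the discharge of assumptions.

\begin{theorem}\label{dichotomy}
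For $\delta\geqslant1$, the following are equivalent:
\begin{enumerate}
\item $\delta$ is countable;
\item for every countable set $\Phi$ of formulas, some countably branching $\boldsymbol\Sigma^1_2$ calculus recognizes unsatisfiability on $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\delta$ is countable, the inferences of our system form a Borel set and have countably many premises. So (2) follows from Corollary \ref{countable}.

Let $\delta$ be uncountable, and let $\Phi$ consist of the formulas whose only temporal operator is $\mathtt U_\kappa$. In a countably branching $\boldsymbol\Sigma^1_2$ calculus, derivability is $\boldsymbol\Sigma^1_2$: it asserts that there are a well-founded tree on $\omega$ and a labeling of it that is correct at each node. If (2) held, the set of satisfiable subsets of $\Phi$ would therefore be $\boldsymbol\Pi^1_2$. We show that every $\boldsymbol\Sigma^1_2$ set $A\subseteq2^\omega$ is a continuous preimage of this set. This is a contradiction, since some $\boldsymbol\Sigma^1_2$ subset of $2^\omega$ is not $\boldsymbol\Pi^1_2$.

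The set of well-orders of $\omega$ is $\boldsymbol\Pi^1_1$-complete under continuous reductions, see \cite{Kec95}. So there is a continuous map $\langle e,f\rangle\mapsto{\prec_{e,f}}$ from $2^\omega\times2^\omega$ to the strict linear orders of $\omega$ such that $e\in A$ iff $\prec_{e,f}$ is a well-order for some $f$. Take distinct variables $p_n,q_n$, $n\in\omega$. For $s\in2^k$, let $\theta_s$ be the conjunction, over $i<k$, of $q_i$ if $s(i)=1$ and of $\lnot q_i$ otherwise. Let $T_e$ consist of all formulas $\F\kappa p_n$ and all formulas
$$
\theta_s\to((\lnot p_n)\U\kappa(p_m\land\lnot p_n))
$$
such that $s\in2^k$ for some $k$, and $m\prec_{e',f}n$ whenever $e'$ extends $e{\restriction}k$ and $f$ extends $s$. Membership of a given formula in $T_e$ depends on finitely many values of $e$, so $e\mapsto T_e$ is continuous.

Suppose that $\xi\models_tT_e$. Put $f(i)=\xi(t,q_i)$, and let $h(n)$ be the first instant $\geqslant t$ at which $p_n$ holds. If $m\prec_{e,f}n$, then by continuity $T_e$ contains the displayed formula for some initial segment $s$ of $f$. Hence $h(m)<h(n)$. So $\prec_{e,f}$ is a well-order and $e\in A$.

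Conversely, let $\prec_{e,f}$ be a well-order, with rank function $h:\omega\to\kappa$. Let $p_n$ hold exactly at $h(n)$, and let $\xi(0,q_i)=f(i)$. Then $\xi\models_0T_e$. Thus $e\in A$ iff $T_e$ is satisfiable.
\end{proof}

\section{Conclusion}

One list of schemata axiomatizes validity over every time flow $\omega^\delta$, $\delta\geqslant1$. Consequence from infinite theories depends on the size of the flow. Over countable flows, one rule with countably many premises suffices. Over uncountable flows, R3 and R4 suffice for countable theories, and no countably branching $\boldsymbol\Sigma^1_2$ calculus does. We leave open whether R4 can be replaced by a natural rule that discharges no assumptions, and how to extend the system to past operators and to ordinals that are not powers of $\omega$.

\end{document}
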